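# EXPONENTIAL REGRET FOR ADMISSION CONTROL IN MONOTONE TWO-SIDED QUEUES WITH STALE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Admission control in a two-sided queue can be learned with regret polynomial in the buffer size when the unknown rates are monotone in the current queue length. We ask how far this guarantee extends when arrivals react to a posted length that is refreshed only occasionally. We use a uniformized model in which the agent still sees the true queue, and the gaps between refreshes are uniform on $\{d,\dots,\bar d\}$. Let $\omega\in(0,1/2)$ be the amount by which the posted length can change the arrival probability on the less sensitive side. For fixed $\omega$ and $\epsilon>0$, large $d$ and subexponential $\bar d$, we construct monotone queues on which every algorithm has regret at least $e^{-\epsilon d}\min\{T,(1-\omega)^{-d/2}\sqrt T\}$ over $T$ steps. They have at most $d$ queue lengths, four types, and rate bounds depending only on $\omega$ and $\epsilon$. We match this up to $e^{\epsilon d}$ and polynomial and logarithmic factors, so the exponent is sharp. Two-sidedness is essential: a monotone one-sided queue remains polynomially learnable however stale the posted length is.

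## 1 INTRODUCTION

Ride-hailing platforms, task marketplaces and inventory systems sit between two populations that wait for each other, and can often choose which arrivals to let in. The two-sided queue is the basic model of this situation. Its arrival rates depend on congestion, since an entity that sees a long line may balk (Naor, 1969). These rates usually have to be learned.

Classical regret bounds depend on the diameter of the Markov decision process (MDP) (Auer et al., 2008), which for a queue is typically exponential in the buffer size. This dependence is removed for service rate control in (Anselmi et al., 2022), and for admission to an $M/M/c/S$ queue in (Weber et al., 2024). The closest work to ours is (TSAC), which treats two-sided queues with monotone state-dependent rates. With $S$ states, $N$ types and rate ratio $\kappa$, its algorithm has regret $\tilde O(\kappa^3S^{1.5}\sqrt T+\kappa^{2.5}S^{1.5}\sqrt{NT})$. That paper also shows that the bias can be exponential without monotonicity, but it gives no lower bound on the regret.

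The case for monotonicity in (TSAC) is that entities observe the queue and dislike waiting. Its Section D.1.3 acknowledges that real observations are imperfect. One common imperfection is that the posted length is out of date. Stale information is known to make queues oscillate (Mitzenmacher, 2000; Pender et al., 2016; Doldo & Pender, 2021), much as in the cobweb model of markets (Ezekiel, 1938). That literature does not consider regret, and we know of no earlier work on the effect of stale postings on learning admission control. Since staleness leaves the response monotone, one might expect it to cost only a polynomial factor. We show that it can cost an exponential one.

### 1.1 CONTRIBUTIONS

Our main result is a regret lower bound for queues whose rates are all monotone and whose posted length is held for at least $d$ steps. The coefficient of $\sqrt T$ is at least $e^{-\epsilon d}(1-\omega)^{-d/2}$, for large $d$, subexponential $\bar d$, a buffer that grows linearly in $d$, and rate bounds depending only on $\omega$ and $\epsilon$. At large horizons the bound also holds against an agent that knows the rates and starts from the same empty queue.

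We then bound the optimal bias of every monotone model. With the span-based algorithm of (Zamir et al., 2026), this gives an upper bound with the same exponent. For fixed $\omega$, a sufficiently large fixed rate ratio and a refresh every $d\le S$ steps, polynomial regret is therefore possible exactly when $d=O(\log S)$.

The upper bound also identifies what causes the difficulty. Learning is polynomial if the queue is one-sided, if either side ignores the posted length, or if the gaps are uniform on $\{1,\dots,\bar d\}$.

### 1.2 PAPER STRUCTURE

Section 2 gives the model, and Section 3 describes the hard instance. Section 4 states the bounds on the bias and the regret. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 PROBLEM FORMULATION

The queue length is an integer $s\in[\underline s,\bar s]$, where $\underline s\le0\le\bar s$. Positive values count waiting customers and negative values count waiting servers. We write $S=\bar s-\underline s+1$. A *display* shows a value $z$ in the same range. There are $N\ge1$ customer and server types in total.

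In each step, at most one of the following events occurs:

- A type-$i$ customer arrives, with probability $\lambda_i(s,z)$. Admitting it raises $s$ by one.
- A type-$j$ server arrives, with probability $\mu_j(s,z)$. Admitting it lowers $s$ by one.
- An entity abandons, with probability $\gamma(s)$ if $s>0$ and $\eta(s)$ if $s<0$. This moves $s$ one unit toward $0$.

We set $\gamma(s)=0$ for $s\le0$ and $\eta(s)=0$ for $s\ge0$, and write $\Lambda=\sum_i\lambda_i$ and $M=\sum_j\mu_j$. An arrival that does not fit in the buffer is rejected.

Time is divided into *periods*. Their lengths are independent copies of $\tau$, which is uniform on $\{d,\dots,\bar d\}$, and they are not announced in advance. After the last step of a period, the display is *refreshed* to $z=s$. The *age* is the number of steps completed in the current period. The MDP state is $x=(s,z,\text{age})$, and the system starts at $o=(0,0,0)$.

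The agent observes $x$ and the event $e$, makes a decision $u$, and receives a known reward $r(x,e,u)\in[-1,1]$. Only the event probabilities are unknown.

**Assumption 1.** *$\Lambda$ is non-increasing in each argument and $M$ is non-decreasing in each argument. Also, $\gamma$ is non-decreasing and $\eta$ is non-increasing.*

**Assumption 2.** *In every state, $\Lambda+M+\gamma+\eta\le1/2$. For a known $q>0$, we have $\gamma(s)\ge q$ when $s>0$ and $\eta(s)\ge q$ when $s<0$.*

Uniformizing the model of (TSAC) at twice its maximal rate, and rescaling its rewards, gives an instance with $d=\bar d=1$ and $q=1/(2\kappa)$.

The *sensitivity* of a model is
$$\min\Big\{\max_{s,z,z'}|\Lambda(s,z)-\Lambda(s,z')|,\ \max_{s,z,z'}|M(s,z)-M(s,z')|\Big\}.$$
We let $\omega$ be a known upper bound on it. A one-sided queue has no server types, and $\gamma$ is its service rate, so its sensitivity is $0$. We define
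$$\chi=\frac1{\mathbb E[(1-\omega)^{\tau-1}]},\qquad\text{so that}\qquad(1-\omega)^{1-d}\le\chi\le\bar d\,(1-\omega)^{1-d}.$$

Under every policy, a long stretch without arrivals leads to $o$ with positive probability. The MDP is therefore unichain, and the optimal gain $g^*$ and some bias function $h$ satisfy (Puterman, 2005)
$$g^*+h(x)=\sum_eP(e\mid x)\max_u\big\{r(x,e,u)+\mathbb E[h(x')\mid x,e,u]\big\}.\tag{1}$$
The regret is $\mathrm{Reg}(T)=Tg^*-\mathbb E\sum_{t=1}^Tr_t$. Algorithms may be randomized and may know $T$.

## 3 THE HARD INSTANCE

The instance has queue lengths $-B,\dots,B$ and two thresholds $a<b<B$. Abandonments have a constant probability $\nu$ whenever $s\ne0$. Each side has two types.

*Regular* customers and regular servers each arrive with probability $q<\nu$ in every state. Admitting one costs $w\in[0,1]$.

*Responsive* entities arrive only when the display shows many partners waiting. Admitting one earns $1$. Responsive servers arrive with probability $\psi(z)$ and responsive customers with probability $\psi(-z)$, where
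$$\psi(z)=\begin{cases}0&z<a,\\ \theta&a\le z<b,\\ \omega&z\ge b,\end{cases}\qquad 0\le\theta\le\omega.$$

There are no other rewards. Every individual rate is monotone, and the sensitivity is $\omega$. The only unknown is $\theta$. We call a period a *gate period* if $a\le|z|<b$, and a *surge period* if $|z|\ge b$. Appendix B fixes the parameters.

The idea is as follows, ignoring factors of $e^{\epsilon d}$. Rejecting everyone earns nothing. Alternatively, the agent can pay regular customers to build up a queue until the display reaches $a$. Servers then rush in, and the stale display keeps them coming after the queue has changed sign. The next display shows many servers and draws in customers, and so on.

This profitable cycle lasts about $(1-\omega)^{-d}$ periods, because it stops only when a period brings very few responsive arrivals. We choose $a$ so that starting it costs about as much as it earns. The value of $\theta$ then decides whether starting is worthwhile. However, $\theta$ can be observed only in gate periods, and these are exponentially rare under every policy.

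## 4 REGRET BOUNDS

### 4.1 BOUNDING THE BIAS

We first bound the damage that staleness can do in any monotone model.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let the sensitivity be at most $\omega$. Then every solution of (1) satisfies*
$$\max h-\min h\le H:=2\chi\left(S^2/q+4\bar d\right).$$

The proof lets one copy of the queue pursue another. Monotonicity makes their lengths meet quickly. Their displays may still differ, so the pursuer must keep up until the next refresh. It fails only if the other copy admits an arrival that the pursuer does not receive. By approaching from the appropriate direction, it ensures that such arrivals come only from the less sensitive side.

The argument uses the standard coupling of monotone chains (Lindvall, 1992). The idea of chasing a benchmark policy appears in online learning in (Emek et al., 2020).

### 4.2 REGRET ANALYSIS

Combining Proposition 1 with the algorithm of (Zamir et al., 2026) gives the upper bound. Here $\tilde O$ hides logarithms of $S$, $N$, $\bar d$ and $T$.

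**Proposition 2.** *Under the conditions of Proposition 1, there is an algorithm with*
$$\mathrm{Reg}(T)\le\tilde O\left(\min\left\{T,\ NS\sqrt{\bar d\,(S^2/q+\bar d)}\cdot\sqrt{\chi T}\right\}\right).$$

Our main result shows that the exponential factor $\sqrt\chi$ is necessary.

**Proposition 3.** *Fix $\omega\in(0,1/2)$ and $\epsilon>0$. There are $q,c>0$ and $d_0$, depending only on $\omega$ and $\epsilon$, for which the following holds. Let $d\ge d_0$, $d\le\bar d\le e^{cd}$ and $T\ge1$. Then there are two instances from Section 3, differing only in $\theta$, such that every algorithm has*
$$\mathrm{Reg}(T)\ge e^{-\epsilon d}\min\left\{T,\ (1-\omega)^{-d/2}\sqrt T\right\}$$
*on at least one of them. Both satisfy Assumptions 1 and 2, with $S\le d$, $N=4$ and $\Lambda,M\ge q$.*

*If $T\ge e^{4\epsilon d}(1-\omega)^{-d}$, half of this bound still holds when $Tg^*$ is replaced by the best expected $T$-step reward of an agent that knows the instance and starts at $o$.*

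Thus the exponential factor is a cost of learning, and it persists at arbitrarily large horizons. The two bounds also locate the amount of staleness that a polynomial guarantee can tolerate.

**Corollary 1.** *Fix $\omega\in(0,1/2)$ and a sufficiently small $q>0$. Let the display be refreshed every $d=d(S)\le S$ steps. Consider the models satisfying Assumptions 1 and 2 with at most $S$ queue lengths, four types and sensitivity at most $\omega$. Regret $\mathrm{poly}(S)\sqrt T\,\mathrm{polylog}(T)$ is achievable over this class if and only if $d=O(\log S)$.*

Table 1: The coefficient of $\sqrt T$ under Assumptions 1 and 2. Polynomial means polynomial in $S$, $N$, $1/q$ and $\bar d$.

| Setting | Coefficient |
|---|---|
| One-sided queue, any $d$ and $\bar d$ | Polynomial, since $\chi=1$ |
| Two-sided, one side ignores the display | Polynomial, since $\chi=1$ |
| Two-sided, gaps uniform on $\{1,\dots,\bar d\}$ | Polynomial, since $\chi\le\bar d$ |
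| Two-sided, under the conditions of Proposition 3 | $(1-\omega)^{-d/2}$, up to $e^{\epsilon d}$ and polynomial factors |

The exponent depends on the shortest possible gap and not on the average gap. Changing the refresh schedule can also change $g^*$, so Table 1 compares the difficulty of learning and not the attainable reward.

## 5 CONCLUSION AND FUTURE WORK

With periodic refreshes and fixed positive sensitivity, the polynomial guarantee of (TSAC) extends to logarithmic staleness and, in the worst case, no further. The obstruction is a cycle that is hard to start and slow to stop, and it requires both sides of the market.

Three questions remain. First, $q$ in Proposition 3 shrinks with $\epsilon$, so we have not determined the exact exponent for a fixed $q$. Second, our instance needs a buffer proportional to $d$, which leaves the case $d\gg S$ open. Third, we have not optimized the polynomial factors in Proposition 2. At $d=\bar d=1$, their dependence on $S$ is worse than in (TSAC).

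## A BOUNDS ON THE BIAS

Reflecting the queue exchanges customers and servers. We may therefore assume that $|M(s,z)-M(s,z')|\le\omega$ for all $s,z,z'$.

We run two copies of the system with the same refresh times. The *leader* has queue length $s$ and display $z$, and always takes a maximizing decision in (1). The *follower* has queue length $s'$ and display $z'$. In each step we use one of two couplings.

- In the *exclusive* coupling, at most one copy has an event.
- In the *shared* coupling, used only when $s=s'$, abandonments occur in both copies together. A customer arrives in both copies with the smaller of the two customer probabilities. It arrives in only the more likely copy with probability equal to their difference. Servers are treated in the same way, and types are drawn from their conditional laws.

Both couplings exist because each copy has an event with probability at most $1/2$.

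**Lemma 1.** *Suppose that $s'\ne s$ just after a refresh. The follower can reach $s'=s$ in at most $S^2/(2q)$ steps in expectation. Until then, $z'\le z$ if it started below the leader, and $z'\ge z$ if it started above.*

*Proof.* We treat $s'<s$, since the other case is symmetric. The follower admits all customers and no servers, and we use the exclusive coupling. The distance $y=s-s'$ changes by at most one per step. It thus stays positive until the meeting, and refreshes preserve $z'\le z$.

The probabilities that $y$ decreases and increases satisfy
$$p_-\ge\Lambda(s',z')+\eta(s')+\gamma(s),\qquad p_+\le\Lambda(s,z)+\eta(s)+\gamma(s').$$
Assumption 1 gives $p_+\le p_-$. Since $s>0$ or $s'<0$, Assumption 2 gives $p_-\ge q$.

The function $F(y)=y(2S-y)$ is increasing on $[0,S]$, lies in $[0,S^2]$, and has second difference $-2$. Its drift is therefore at most $-2p_-\le-2q$. Optional stopping gives the bound. □

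**Lemma 2.** *After a meeting from below, the follower can have $s'=s$ at the next refresh with probability at least $1/\chi$. After a meeting from above, it can ensure $s'\le s$ at the next refresh.*

*Proof.* After a meeting from below, $z'\le z$. We use the shared coupling, and the follower admits an arrival exactly when the leader admits one on the same side. Since $\Lambda(s,z')\ge\Lambda(s,z)$, it receives a customer whenever the leader does. The copies can thus separate only when the leader alone receives a server, which has probability at most $\omega$ per step. If they separate, we continue arbitrarily until the refresh.

Suppose the meeting occurs in step $j\ge1$ of a period. The number of remaining steps is uniform on $\{\max(d-j,0),\dots,\bar d-j\}$. This is stochastically at most $\tau-1$, and it is independent of the coming events. The copies therefore stay together with probability at least $\mathbb E[(1-\omega)^{\tau-1}]=1/\chi$.

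After a meeting from above, $z'\ge z$. The follower admits every server that fits and no customers. We use the shared coupling when $s'=s$ and the exclusive coupling otherwise. When $s'=s$, the follower moves up only through a shared abandonment. It also moves down whenever the leader does, since $M(s,z')\ge M(s,z)$. When $s'<s$, at most one copy moves. Hence $s'\le s$ is preserved. □

*Proof of Proposition 1.* Start the leader at $x$ and the follower at $y$, both just after a refresh. Let $\sigma$ be the first refresh time at which their queue lengths, and hence their whole states, agree.

We proceed in rounds. If the follower is above the leader, it first applies Lemmas 1 and 2 from above. If it is then strictly below, it applies them from below. A round has expected length at most $S^2/q+2\bar d$, and achieves agreement with conditional probability at least $1/\chi$. Therefore
$$\mathbb E[\sigma]\le\chi(S^2/q+2\bar d).$$

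Given the joint past, each copy's event has its correct law. By (1), the process $h(x_t)+\sum_{i<t}(r_i-g^*)$ is a martingale for the leader. For the follower it is a supermartingale, whatever decisions are taken. Stopping both at $\sigma$ gives $h(x)-h(y)\le2\mathbb E[\sigma]$.

Finally, run the leader from an arbitrary state until the next refresh. Since $|r-g^*|\le2$, the bias of that state is within $2\bar d$ of an average of biases of refreshed states. The span is thus at most $2\chi(S^2/q+2\bar d)+4\bar d\le H$. □

## B BEHAVIOR OF THE HARD INSTANCE

### B.1 PARAMETERS

Let $\beta=\log\frac1{1-\omega}$, and let $\mathrm{Ent}$ be the binary entropy in nats. We choose constants in the following order.

1. Set $\delta=\min\{\epsilon/12,\ \omega/5\}$ and $c=\delta/8$. Then $\delta<1/10$ and $5\delta\le\beta$.
2. Choose $\xi\in(0,\delta/6]$ with $\mathrm{Ent}(3\xi)\le\delta$.
3. Choose $\nu>0$ with $\omega+2\nu\le1/2$ and $2\nu^{\xi/2}\le1-\omega$.
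4. Choose $q\in(0,\nu/2]$ small enough that
$$1-\omega-2q\ge e^{-\beta-\delta/2},\qquad1-\delta-2q\ge e^{-3\delta/2},$$
$$\alpha:=\frac{\beta+\delta}{\log(\nu/q)}<\min\left\{\frac\nu4,\ \frac\xi4,\ \frac{\delta}{\log(1/\nu)}\right\}.$$

Now set
$$B=\lceil\xi d\rceil,\qquad a=1+\lceil\alpha d\rceil,\qquad b=2a,\qquad\rho=q/\nu,\qquad p=\rho^{a-1}.$$

From here on, $d$ exceeds a threshold that depends only on $\omega$ and $\epsilon$. We also take $d\le\bar d\le e^{\delta d/8}$ and $\theta\in[0,\delta]$. Then
$$\rho\,e^{-(\beta+\delta)d}\le p\le e^{-(\beta+\delta)d},\qquad\nu^a\ge e^{-\delta d},\qquad b\le\tfrac12\min\{\nu d,B\},\qquad2B\le3\xi d.\tag{2}$$
In particular, $S=2B+1\le d$. At most one side has responsive arrivals at a time, so the total event probability is at most $\omega+2q+\nu\le1/2$. Both assumptions therefore hold.

**Lemma 3.** *The following hold under every policy.*

*(a) From any state, the expected time to reach $o$ is at most $e^{(\beta+\delta)d}$.*

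*(b) A period with $|z|<b$ ends at $o$ with probability at least $e^{-2\delta d}$, conditional on the history before it.*

*Proof.* (a) Wait at most $\bar d$ steps for a refresh. If $s=0$, we are done. Otherwise, suppose by symmetry that $s>0$. Until the queue empties, every display is positive, so no responsive customer arrives. Thus $s$ rises with probability at most $\nu/2$ and falls with probability at least $\nu$. It reaches $0$ in expected time at most $2B/\nu$.

With conditional probability at least $1/\bar d$, the period then ends within $d-1$ further steps. These steps contain no arrival with probability at least $(1-\omega-2q)^d$, and in that case the period ends at $o$. If it does not end at $o$, we repeat the attempt. The expected total time is at most
$$\bar d+\bar d\,e^{(\beta+\delta/2)d}\,(2B/\nu+\bar d)\le e^{(\beta+\delta)d}.$$

(b) With probability at least $(1-\delta-2q)^d/\bar d$, the period has length $d$ and contains no arrival. Given this, each step with $s\ne0$ is an abandonment with probability at least $\nu$. The queue starts from $|s|<b\le\nu d/2$. It therefore empties with probability at least $P(\mathrm{Bin}(d,\nu)\ge b)\ge1/2$. The product is at least $\frac12e^{-13\delta d/8}\ge e^{-2\delta d}$. □

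### B.2 RUNS

A *run* begins with the first admission after a visit to $o$, and ends at the next visit to $o$. Between runs $s=z=0$, so the opening admission is always of a regular entity.

A *run strategy* specifies the side and the age of the opening admission. It also specifies an arbitrary randomized, history-dependent rule for the rest of the run. We use four counts for a run:

- $R$ is the number of responsive admissions;
- $C\ge1$ is the number of regular admissions;
- $G$ is the number of gate periods;
- $L$ is the number of steps.

All four have finite means by Lemma 3(a).

**Lemma 4.** *Every run strategy satisfies*
$$\mathbb E[R]\le\mathbb E[C],\qquad\mathbb E[G]\le e^{-(\beta-\delta)d}\,\mathbb E[C],\qquad\mathbb E[L]\le\bar d+\bar d\,e^{2\delta d}+\mathbb E[C].$$
*If $\theta=0$, then also $\mathbb E[R]\le e^{-\beta d}\,\mathbb E[C]$.*

*Proof.* Let $k=a$, or let $k=b$ and $\theta=0$. Until $|s|$ reaches $k$, the display satisfies $|z|<k$, so only regular entities arrive.

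Put $\phi(s)=\rho^{-|s|}-1$. For $0<|s|<k$, the drift of $\phi$ is at most
$$\rho^{-|s|}\left[q(\rho^{-1}-1)-\nu(1-\rho)\right]=0.$$
At $s=0$, the function $\phi$ increases only through a regular admission, and then by $\phi(1)$. Let $C_t$ count the regular admissions made so far in the run. Then $\phi(s_t)-\phi(1)C_t$ is a supermartingale until level $k$ is reached or the run ends. It starts at $0$. Optional stopping gives
$$P(\text{the run reaches }|s|=k)\le\frac{\phi(1)}{\phi(k)}\,\mathbb E[C]\le\rho^{k-1}\,\mathbb E[C].\tag{3}$$

By (2), (3) and Lemma 3(a), the expected number of steps after level $a$ is reached is at most $p\,e^{(\beta+\delta)d}\,\mathbb E[C]\le\mathbb E[C]$. All responsive admissions occur in these steps, which bounds $\mathbb E[R]$. When $\theta=0$, we use level $b$ instead. Since $\rho^{b-1}\le p^2$, this gives $\mathbb E[R]\le p\,\mathbb E[C]\le e^{-\beta d}\,\mathbb E[C]$.

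Gate periods occur only after level $a$ is reached. By Lemma 3(b), each of them ends the run with conditional probability at least $e^{-2\delta d}$. Hence $\mathbb E[G]\le e^{2\delta d}p\,\mathbb E[C]$, and (2) gives the stated bound.

Finally, the steps up to level $a$ lie in the opening period or in later periods with $|z|<a$. By Lemma 3(b), the expected number of these later periods is at most $e^{2\delta d}$. This bounds $\mathbb E[L]$. □

We define the *break-even cost* as a supremum over run strategies:
$$w^*(\theta)=\sup\frac{\mathbb E[R]}{\mathbb E[C]}.$$
It does not depend on $w$, and it lies in $[0,1]$ by Lemma 4. The next result shows that it depends appreciably on $\theta$.

**Lemma 5.** $w^*(\delta)-w^*(0)\ge\frac12e^{-4\delta d}$.

*Proof.* Lemma 4 gives $w^*(0)\le e^{-5\delta d}$. It therefore suffices to show that $w^*(\delta)\ge e^{-4\delta d}$.

Let $\theta=\delta$. Open the run with a regular customer at age $d-a$, and admit any regular customers in the next $a-1$ steps. After that, admit every responsive entity that fits and nobody else. Then $C\le a$. With probability at least $q^{a-1}/\bar d$, all $a-1$ steps bring regular customers and the period has length $d$. In that case the next display is $a$.

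Call a period with $|z|\ge a$ a *crossing* if the next display has the opposite sign and absolute value at least $b$. Every crossing contains a responsive admission.

Take $z\ge a$, the negative case being symmetric, and condition on the length of the period. Let $U$ and $V$ count the responsive arrivals and the abandonments in its last $d$ steps. Then $U\sim\mathrm{Bin}(d,\psi(z))$, and $V$ is stochastically at most $\mathrm{Bin}(d,\nu)$. Only abandonments can raise $s$, and a responsive server is refused only at $s=-B$. The final queue length is therefore at most
$$\max\{B-U,\,-B\}+V.$$
Since $b\le B/2$, the period is a crossing whenever $U\ge2B$ and $V\le B/2$.

A union bound over sets of steps gives
$$P(V>B/2)\le2^d\nu^{B/2}\le e^{-\beta d}.$$
In a gate period, $2B\le\delta d/2$ is at most half the mean of $U$. A crossing then has probability at least $1/2$. In a surge period, we use $\omega\le1-\omega$ to get
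$$P(U<2B)\le(1-\omega)^d\sum_{i\le3\xi d}\binom di\le e^{-\beta d+\mathrm{Ent}(3\xi)d}\le e^{-(\beta-\delta)d}.$$

A surge period thus fails to be a crossing with probability at most $f=2e^{-(\beta-\delta)d}\le1/2$. Each crossing is followed by a surge period. After the first crossing, the expected number of further consecutive crossings is at least $(1-f)/f\ge1/(2f)$. Using $q^{a-1}=p\,\nu^{a-1}$ and (2), we obtain
$$\frac{\mathbb E[R]}{\mathbb E[C]}\ge\frac{q^{a-1}}{4a\bar df}\ge\frac{\rho\,e^{-3\delta d}}{8a\bar d}\ge e^{-4\delta d}.\qquad\square$$

## C REGRET ANALYSIS

### C.1 THE LOWER BOUND

Let $R_T$ and $C_T$ count the responsive and regular admissions in the first $T$ steps. Let $G_T$ count the gate periods that begin in these steps. The total reward is $R_T-wC_T$.

**Lemma 6.** *Every algorithm satisfies*
$$\mathbb E[R_T]\le w^*(\theta)\,\mathbb E[C_T],\qquad\mathbb E[G_T]\le e^{-(\beta-\delta)d}\,T.$$
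*Moreover, $g^*\ge e^{-3\delta d}\max\{0,\ w^*(\theta)-w\}$.*

*Proof.* Extend the algorithm by rejecting everyone after step $T$, so that it opens at most $T$ runs. Conditional on the history through an opening admission, it follows some run strategy. We apply the definition of $w^*$ and Lemma 4 to each run, and sum. Since $C_T\le T$, the first two claims follow.

Rejecting everyone shows that $g^*\ge0$. If $w<w^*(\theta)$, take a run strategy whose ratio $w'=\mathbb E[R]/\mathbb E[C]$ exceeds $w$. Consider the policy that repeats it, rejecting all arrivals while it waits for the required opening.

Each period offers that opening with probability at least $q/\bar d$, so the mean wait is at most $\bar d^2/q$. The renewal-reward theorem, Lemma 4 and $\mathbb E[C]\ge1$ give
$$g^*\ge\frac{(w'-w)\,\mathbb E[C]}{\bar d^2/q+\bar d+\bar d\,e^{2\delta d}+\mathbb E[C]}\ge(w'-w)\,e^{-3\delta d}.$$
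Letting $w'$ tend to $w^*(\theta)$ completes the proof. □

We now apply the usual two-point testing argument, with the known cost $w$ placed between two break-even costs.

*Proof of Proposition 3.* Let
$$m=\left\lceil e^{4\delta d}\sqrt{e^{-\beta d}T}\right\rceil,\qquad\theta_k=\delta(k/m)^2\quad(0\le k\le m).$$
By Lemma 5 and telescoping, some $k<m$ satisfies
$$\Delta:=w^*(\theta_{k+1})-w^*(\theta_k)\ge\frac{e^{-4\delta d}}{2m}.$$
Let $w$ be the midpoint of these two break-even costs. We label the instance with $\theta_k$ by $-$ and the instance with $\theta_{k+1}$ by $+$. For any algorithm, Lemma 6 gives
$$\mathrm{Reg}_-(T)\ge\frac\Delta2\,\mathbb E_-[C_T],\qquad\mathrm{Reg}_+(T)\ge\frac\Delta2\left(Te^{-3\delta d}-\mathbb E_+[C_T]\right).\tag{4}$$

The event laws of the two instances differ only in gate periods. There they differ in two outcomes: a responsive arrival, and the absence of an event. The latter has probability at least $1/2$. Bounding relative entropy by the chi-squared divergence, one such step contributes at most
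$$(\theta_{k+1}-\theta_k)^2\left(\frac1{\theta_{k+1}}+2\right)\le\frac{4\delta+8\delta^2}{m^2}\le\frac1{m^2}.$$
Here we used $\theta_{k+1}-\theta_k\le2\delta(k+1)/m^2$.

Let $P_-$ and $P_+$ be the laws of the $T$-step history. The chain rule and Lemma 6 give
$$\mathrm{KL}(P_-\,\|\,P_+)\le\frac{\bar d\,\mathbb E_-[G_T]}{m^2}\le\bar d\,e^{-7\delta d}\le\tfrac12e^{-6\delta d}.$$
By Pinsker's inequality, the total variation distance is at most $\frac12e^{-3\delta d}$. Since $0\le C_T\le T$,
$$\mathbb E_+[C_T]-\mathbb E_-[C_T]\le\tfrac12Te^{-3\delta d}.$$

We add the two inequalities in (4), and use $m\le2e^{4\delta d}\max\{1,\sqrt{e^{-\beta d}T}\}$. This gives
$$\max_\pm\mathrm{Reg}_\pm(T)\ge\frac{\Delta Te^{-3\delta d}}8\ge\frac{Te^{-7\delta d}}{16m}\ge\frac{e^{-11\delta d}}{32}\min\left\{T,\sqrt{e^{\beta d}T}\right\}.$$
Since $12\delta\le\epsilon$ and $d$ is large, the first claim follows.

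For the second claim, an agent that follows the maximizing decisions in (1) earns at least $Tg^*-H$ in expectation. In these instances, Proposition 1 gives
$$H\le2\bar d\,e^{\beta d}(d^2/q+4\bar d)\le e^{(\beta+\delta)d}.$$
If $T\ge e^{(\beta+4\epsilon)d}$, the bound in the first claim is at least $e^{(\beta+\epsilon)d}\ge2H$. Subtracting $H$ therefore leaves at least half of it. □

### C.2 THE UPPER BOUND

We use the following result of (Zamir et al., 2026). It is their Theorem 3.5 combined with their Lemma 3.2 and their bound on the span of the discounted value.

> Consider a weakly communicating MDP with $n$ states, $A$ actions, known rewards in $[0,1]$, and at most $\Gamma$ successors for each state-action pair. Let $H'\ge1$ be at least twice the span of its optimal bias. Given $T$, $H'$ and $\zeta\in(0,1)$, the algorithm FOCUS has regret $\tilde O(\sqrt{H'nAT}+\Gamma H'nA)$ with probability at least $1-\zeta$. The hidden factors are polylogarithmic in $n$, $A$, $T$ and $1/\zeta$.

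*Proof of Proposition 2.* Take the pair $(x,e)$ as the state, with the two actions of admitting and rejecting. An infeasible admission acts as a rejection. The rewards of this MDP are known, and
$$n\le S^2\bar d\,(N+2),\qquad\Gamma\le2(N+2).$$
The state consisting of $o$ and no event is reachable from every state under every policy. The MDP is therefore weakly communicating.

Let $\tilde h$ be its optimal bias. Then $h(x)=\sum_eP(e\mid x)\,\tilde h(x,e)$ solves (1), and
$$\tilde h(x,e)=\max_u\{r(x,e,u)-g^*+\mathbb E[h(x')\mid x,e,u]\}.$$
By Proposition 1, the span of $\tilde h$ is at most $H+2$.

Rescale the rewards to $[0,1]$, and run FOCUS with $H'=2(H+2)$ and $\zeta=1/(2T)$. Its expected regret is $\tilde O(\sqrt{HnT}+NHn)$. The regret is also at most $2T$, and $\min\{T,NHn\}\le\sqrt{NHnT}$. Hence it is $\tilde O(\min\{T,\sqrt{NHnT}\})$. Substituting $H$ and $n$ gives the claim. □

*Proof of Corollary 1.* If $d=O(\log S)$, then $\chi\le(1-\omega)^{-d}$ is polynomial in $S$, and Proposition 2 applies.

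Conversely, apply Proposition 3 with $\epsilon=\beta/8$ and $T=\lceil e^{\beta d}\rceil$. For $d\ge d_0$, its instances belong to the class whenever the corollary's $q$ is at most the constant it supplies. They force regret at least $e^{3\beta d/8}\sqrt T$. Since $\log T=O(S)$, a bound of the stated form requires $e^{3\beta d/8}\le\mathrm{poly}(S)$. This means that $d=O(\log S)$. □
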